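# How Much Must Big Brother Send When Exactly One Rule Fires?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kantarcıoğlu and Clifton showed how to apply $m$ secret rules to a secret record of $v$ attributes, at a cost proportional to $mv$. This paper asks how much of that cost is necessary when every record satisfies exactly one rule.

We prove that such rules can always be listed with $O(m\log m)$ changes of a single literal. Assuming one-way functions and semi-honest, non-colluding sites, this gives a private protocol whose cost is nearly linear in $m+v$ and the number of forbidden rules, up to a polynomial in the security parameter.

We then determine how much information the rules hold. For binary attributes and two classes, the shortest single message that lets another site apply them has

$$\Theta\big(\min\{2^v,\; m\log v+m\log\log m\,\log\log\log m\}\big)$$

bits when privacy and running time are disregarded. The VC dimension has the same order.

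**Keywords**

Privacy, Classification Rules, Subcube Partitions, Communication Complexity

## 1. INTRODUCTION

A government wants to screen passengers with rules that it will not disclose. The owner of the passenger data will not disclose the data, and wants assurance that no rule comes from a forbidden list $F$. Kantarcıoğlu and Clifton [11] meet these demands using an untrusted third site. For each passenger they encrypt every attribute of every rule. They doubt that generic circuit evaluation can be made much cheaper, and they leave lower bounds for future work.

Their problem statement assumes that a single rule applies to each record, and their protocol has no default class. Call a rule set *exact* if every possible record satisfies exactly one rule. In [11] this property serves only to make the answer well defined. Does it also make the rules cheaper to use?

The leaves of a decision tree form an exact rule set, and a tree is cheap because its rules share their tests. General exact rule sets have no evident sharing, and turning one into a tree can increase its size superpolynomially [8]. We show that they are nevertheless almost as cheap as trees. Logarithms are to base 2, and $\lambda=\max\{2,\log\log m\}$.

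- Every exact rule set can be traversed with at most $2m\log(em)$ literal changes. Given one-way functions and semi-honest, non-colluding sites, private classification then takes $(m\log m+v+|F|)\cdot\mathrm{poly}(t)$ bits, where $t$ bounds the key and word lengths.
- For binary attributes and two classes, the VC dimension and the optimal length of a single message from the government are both $\Theta(\min\{2^v,m(\log v+\lambda\log\lambda)\})$. This optimum ignores privacy and computation.
- If $\log v/(\lambda\log\lambda)\to\infty$, there are $v^{(1+o(1))(m-1)}$ exact rule sets on binary attributes. This is the same count as for decision trees.

Both halves of exactness matter. If records may also satisfy no rule, a single message needs $\Omega(mv)$ bits whenever $m\le 2^{v/2}$.

## 2. RELATED WORK

Private evaluation has been studied extensively for decision trees, for example in [21; 22]. Those protocols use the tree structure, which an exact rule set may lack.

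On binary attributes, exact rule sets are known as subcube partitions, or unsatisfiable hitting formulas [8]. Alon, Balogh and Potapov [1] estimated their total number. Guo, Kuang and Wang [9] and Deng [6] sharpened the estimates. Their upper bounds are tight when the parts have small dimension, so that $m$ is close to $2^v$. At the other extreme, Tarannikov [20] showed that for fixed $k$ there are asymptotically $v^{2^k-1}$ partitions into parts of codimension $k$. Our upper bound covers all $m$ and $v$ and allows parts of different sizes.

Deng also proved that $\{0,1\}^d$ has at least $\big(\binom dk e^{1-2^k}\big)^{2^{d-k}}$ partitions into $k$-dimensional parts. Taking $2^k\approx\log d$ already gives $2^{\Omega(m\lambda\log\lambda)}$ partitions. We prove the matching upper bound. For a communication lower bound we need a large shattered set, which a count of partitions does not supply. We obtain one from a disjoint version of Korshunov's theorem that a random function of $d$ bits has a DNF with $O(2^d/(\log d\log\log d))$ terms. Like Pippenger's treatment of that theorem [17], ours uses a Rödl nibble.

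Several other ideas are borrowed. Intersecting boxes with a random box and counting parity comes from Alon, Bohman, Holzman and Kleitman [2]. Björklund and Lingas [5] evaluate many vectors by following a short Hamming spanning tree. Exposing an object in random order is from Radhakrishnan's entropy method [18]. The idea that a few exposed parts eliminate most candidates goes back to Kleitman and Winston [13]. Comparing a hidden object with a sample from its posterior distribution appears in [16].

### 2.1 Secure Computation and One-Message Protocols

We use Yao's garbled circuits, evaluated by a third site as proposed by Feige, Kilian and Naor [7].

**THEOREM 2.1.** [23; 15; 4] *Assume one-way functions, and let $t$ be the security parameter. From a circuit of size $s$ one can efficiently generate a garbled circuit of $O(st)$ bits and two $O(t)$-bit labels for each input wire. The garbled circuit and the labels selected by an input determine the output. They can be simulated, up to computational indistinguishability, from the circuit and that output.*

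In a *one-message protocol* for a family of Boolean functions, the holder of a function $f$ sends one message. From this message, an instance $x$ and shared randomness, $f(x)$ must be recoverable with probability at least $2/3$. The protocol of [11] has this form, because the government never consults its rules after its first message. So does ours.

The *VC dimension* of a family is the largest size of a set of instances that it *shatters*, that is, labels in every possible way.

**THEOREM 2.2.** [14] *A one-message protocol for a family of VC dimension $d$ sends $\Omega(d)$ bits.*

## 3. PRIVATE CLASSIFICATION WITH EXACT RULE SETS

### 3.1 Problem Statement

Site $D$ holds an instance $x$ with $v$ attributes of $n$ bits each, and a set $F$ of forbidden rules. Site $G$ holds an exact set $R$ of $m\ge2$ rules, each with a class. A rule has one literal per attribute, either a required value or the don't care $*$. We identify a rule with the set of instances satisfying it. Rules are compared with $F$ by their literals.

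A third site $C$ has no input. The sizes $m,v,n,|F|$ are public, channels are private, and $D$ and $G$ share a pseudorandom seed. All sites may learn the *verdict*, which is whether $F\cap R=\emptyset$. If it is favorable, $G$ learns the class of $x$. Nothing else may be revealed.

### 3.2 Short Edit Scripts

An *edit* $(j,a)$ replaces the $j$th literal of the current rule by $a$. A *script* for $R$ is a sequence of edits that starts from $(*,\dots,*)$ and passes through every rule of $R$.

**THEOREM 3.1.** *Every exact set of $m\ge 2$ rules has a script of at most $2m\log(em)$ edits.*

PROOF. Let $X=X_1\times\dots\times X_v$ be the set of all instances, which is also the rule $(*,\dots,*)$. Choose independent uniform subsets $Z_j\subseteq X_j$. Call $A\subseteq X$ *odd* if $|A\cap(Z_1\times\dots\times Z_v)|$ is odd. We need two facts.

First, a nonempty set is odd with probability at least $2^{-v}$. Choose a value $a$ of the last attribute whose slice is nonempty. By induction this slice is odd with probability at least $2^{-(v-1)}$. When it is, changing whether $a\in Z_v$ changes the parity of the whole set.

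Second, two rules $r,r'$ that differ in $d(r,r')$ literals are both odd with probability $2^{-v-d(r,r')}$. Indeed, a product set is odd exactly when each factor has odd intersection with its $Z_j$. For two equal factors this has probability $1/2$. For two distinct nonempty factors it has probability $1/4$.

The family $R\cup\{X\}$ covers every instance twice, so an even number of its members are odd. Split it into nonempty parts $\mathcal A,\mathcal B$ with $X\in\mathcal B$. The members of $\mathcal A$ are disjoint. Whenever their union is odd, an odd number of them are odd, so both parts contain an odd member. The two facts give

$$1\le\sum_{r\in\mathcal A,\;r'\in\mathcal B}2^{-d(r,r')}.$$

Hence some pair across the split has distance at most $\log(|\mathcal A||\mathcal B|)$.

Build a spanning tree on $R\cup\{X\}$ by repeatedly joining the smallest component to its nearest outside member. With $k$ components, the new edge has length at most $\log(m(m+1)/k)$. The total length is at most

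$$m\log m+\log\frac{(m+1)^m}{(m+1)!}\le m\log(em).$$

A depth-first walk from $X$ uses each edge twice. ∎

The proof applies equally when a literal may be any nonempty subset of its attribute's domain. Site $G$ can find a script in advance by computing a minimum spanning tree.

### 3.3 Protocol for Classification from a Script

Site $G$ flags the edit that first reaches each rule and attaches that rule's class. It pads the script to $L=\lceil2m\log(em)\rceil$ edits $(j_s,a_s)$, using unflagged edits that change nothing.

Put $M=L+v+|F|$. We take the security parameter $t$ to exceed $n$, $\log M$ and the length of a class. Literals are represented by distinct elements of $GF(2^t)$, with $*$ as zero.

The following circuit finds the class.

1. For each attribute $j$, form a record with key $(j,0)$, literal $*$ and value $x_j$. For each edit $s$, form a record with key $(j_s,s)$, literal $a_s$, flag and class. Sort the records by key.
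2. In one pass, copy $x_j$ to all edits of attribute $j$. Each edit also reads, from the preceding record, the literal $a'_s$ that it replaces.
3. Let $e_s\in\{-1,0,1\}$ be the change in the number of literals violated by $x$ when $a'_s$ becomes $a_s$.
4. Sort the edits back into their original order and take prefix sums of $e_s$. Select the class at the flagged edit whose sum is zero.

Each prefix sum counts the literals of the current rule that $x$ violates. By exactness, precisely one flagged edit qualifies.

### 3.4 Testing for Forbidden Rules

Standard linear fingerprints can be maintained along the same script. Site $D$ chooses independent uniform $\rho_1,\dots,\rho_v\in GF(2^t)$. The fingerprint of a rule $r$ is $\sum_j\rho_jr_j$, so two distinct rules collide with probability $2^{-t}$. Site $D$ computes the fingerprints of $F$ locally.

The circuit copies $\rho_j$ along with $x_j$. Prefix sums of $\rho_{j_s}(a_s-a'_s)$ give the fingerprints of $R$ at the flagged edits. A third sort brings these together with those of $F$, placing unflagged edits last. The circuit then looks for equal neighbors of different origin, as in [12]. If it finds a pair, it gives an unfavorable verdict and replaces the class by zero.

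> **Protocol 1** Private classification from a script
>
> **Require:** $D$ and $G$ derive a fresh garbling of the circuit and a fresh pad from their seed. The circuit outputs the verdict and the class xored with the pad.
>
> **At site $D$:** send $C$ the garbled circuit and the labels for $x$, $\rho$, the fingerprints of $F$ and the pad.
>
> **At site $G$:** send $C$ the labels for the script.
>
> **At site $C$:** evaluate; send the verdict to $D$ and both outputs to $G$.
>
> **At site $G$:** remove the pad.

### 3.5 Correctness and Security

**THEOREM 3.2.** *Assume one-way functions and semi-honest, non-colluding sites. Let $R$ be exact, let $t$ be as above, and let $M$ be polynomial in $t$. Protocol 1 securely solves the problem of Section 3.1 using $O(Mt^2(t+\log^2M))$ bits. It always detects a forbidden rule, and raises a false alarm with probability at most $m|F|2^{-t}$.*

PROOF. Correctness was shown above, and the error bound is a union bound over $R\times F$.

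Batcher's network [3] performs each sort with $O(M\log^2M)$ comparisons of $O(t)$-bit records. The field multiplications take $O(Lt^2)$ gates, and the remaining passes take $O(Mt)$. Theorem 2.1 gives the communication bound.

Site $D$ receives only the verdict. Site $G$ receives values determined by its prescribed output and its own pad. For $C$, replace the shared pseudorandom bits by random bits. The circuit's output is then the verdict and a uniform string, from which Theorem 2.1 simulates the view. False alarms affect these distributions negligibly. ∎

In [11], site $C$ also learns how many literals of each rule are satisfied. Here it does not.

## 4. COST ANALYSIS

The protocol of [11] sends $O((m+|F|)vt)$ bits. When $m$, $v$ and $|F|$ are comparable, this is quadratic in $m$, while Protocol 1 is nearly linear. Our dependence on $t$ is worse, so the gain is for large inputs.

We now ask how short the message from $G$ could be. Throughout this section the attributes are binary, $v\ge2$ and $2\le m\le2^v$.

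Let $N(m,v)$ count the exact sets of $m$ rules, ignoring classes. Let $\mathcal H(m,v)$ be the family of two-class classifiers that they compute. Since a rule can be split, this includes the classifiers with fewer rules.

**THEOREM 4.1.** *We have $\log N(m,v)=O(m(\log v+\lambda\log\lambda))$. If $\log v/(\lambda\log\lambda)\to\infty$, then*

$$\log N(m,v)=(1+o(1))(m-1)\log v.$$

**THEOREM 4.2.** *The VC dimension of $\mathcal H(m,v)$, the logarithm of its size, and its optimal one-message cost (with no privacy or efficiency requirement) are all*

$$\Theta\big(\min\{2^v,\;m(\log v+\lambda\log\lambda)\}\big).$$

In Protocol 1, site $G$ sends $O(mt^2\log m)$ bits, which is therefore within a factor $O(t^2\log m)$ of the optimum.

There are at most $(4v)^{m-1}$ decision trees with $m$ unlabeled leaves. For $m\le2^{v/2}$ the two theorems thus locate a threshold at $\log v\asymp\lambda\log\lambda$. Well above it, exact rule sets hold asymptotically as many bits as trees. Well below it, they hold more by an unbounded factor.

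To prove Theorem 4.1, we let an observer watch rules fire and guess each new rule. If there are $h$ bits of information per rule, the guess turns out to be wrong in only $O(\log h)$ attributes. All but about one of these errors are cheap to correct. This bounds $h$ in terms of $\log h$.

**Table 1: Symbols used in the counting argument**

| Symbol | Description |
|---|---|
| $S(b)$ | Attributes tested by the rule (subcube) $b$ |
| $\mu(b)$ | Fraction of all instances that lie in $b$ |
| $y^i$ | Instance $y$ with attribute $i$ flipped |
| $h$ | $\frac1m\log N(m,v)$ |
| $r,\ q$ | A newly seen rule and the observer's guess |

### 4.1 Watching the Rules Fire

Choose $R$ uniformly among the exact sets of $m$ rules. Independently, let independent uniform instances arrive at the times of a Poisson process of rate 1. Write $\mathbb E_0$ for expectation in this process.

The transcript $T_s$ lists the arrivals before time $s$, with their times and the rules they satisfy. Let $U_s$ be the set of instances lying in no listed rule. Given $T_s$, the set $R$ is uniform among those containing all listed rules. Let $p_s(b)$ be the conditional probability that $b\in R$. For every $y$ we have $\sum_{b\ni y}p_s(b)=1$.

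Now choose $r$ uniformly from $R$. Let $\tau$ and $y$ be the time and value of the first arrival in $r$. Put $T=T_\tau$ and $U=U_\tau$. For every nonnegative $g$,

$$\mathbb E\,g(R,\tau,y,T)=\frac1m\int_0^\infty\sum_{x}2^{-v}\,\mathbb E_0\big[\mathbf 1_{x\in U_s}\,g(R,s,x,T_s)\big]\,ds.\tag{1}$$

To check this, fix $R$ and $r$. Both sides give the time and instance the density $2^{-v}e^{-s\mu(r)}$ on $(0,\infty)\times r$, and both leave the arrivals outside $r$ undisturbed.

We use two descriptions of this experiment. The first follows from its definition and the second from (1).

**(A)** Given $R$ and $r$, the time $\tau$, the instance $y$ and the arrivals outside $r$ are independent. The variable $\tau\mu(r)$ is exponential with mean 1.

**(B)** Given $\tau$ and $T$, the instance $y$ is uniform in $U$. Independently, $R$ is uniform among the sets consistent with $T$.

By (B), given $(\tau,T,y)$, the rule $r$ equals $b\ni y$ with probability $p_\tau(b)$. As the $m$ rules appear, the number of consistent sets falls from $N(m,v)$ to 1. Each new rule multiplies that number by its current conditional probability. Taking logarithms gives

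$$h=\mathbb E\log\frac1{p_\tau(r)}=H(r\mid\tau,T,y),\tag{2}$$

where $H$ is Shannon entropy.

### 4.2 Guessing the Next Rule

Given $(\tau,T,y)$, draw $q$ from the conditional distribution of $r$, independently of $R$. The rules $q$ and $r$ are conditionally independent and identically distributed, and $y\in q\subseteq U$. Put $\delta=|S(q)\triangle S(r)|$.

**LEMMA 4.3.** *For $u\ge0$, $\Pr[\delta\ge u]\le6(h+1)2^{-u/4}$.*

PROOF. For a subcube $b$, let $A(b)$ be the sum of $\mu(r')$ over the rules $r'\in R$ that meet $b$. Define

$$Y=\sum_{b:\;y\in b\subseteq U}p_{\tau/2}(b)\,e^{\tau A(b)/2}.$$

In the original process, condition on $R$ and $T_{s/2}$. A subcube $b\subseteq U_{s/2}$ is still inside $U_s$ with probability $e^{-sA(b)/2}$. So for $g=Y$, the inner expectation in (1) is at most $\mathbb E_0\mathbf 1_{x\in U_{s/2}}$. Rescaling time and using (1) with $g=1$ gives $\mathbb EY\le2$.

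Since $U_s\subseteq U_{s/2}$, the same rescaling and (2) give

$$\mathbb E\log\frac1{p_{\tau/2}(r)}\le2h.$$

By symmetry this also holds for $q$. Now $Y\ge p_{\tau/2}(q)e^{\tau A(q)/2}$, so Jensen's inequality yields

$$\mathbb E[\tau A(q)]\le2\ln2+4h\ln2\le2+3h.$$

Let $a=|S(q)\setminus S(r)|$. Given $(\tau,T,R,q)$, the instance $y$ is uniform in $q$, because every point of $q$ produces this guess with the same probability $p_\tau(q)$. A rule $r'$ meeting $q$ is therefore equal to $r$ with probability

$$\frac{\mu(q\cap r')}{\mu(q)}=2^{-|S(q)\setminus S(r')|}\,\frac{\mu(r')}{\mu(q)}.$$

The conditional mean of $2^a$ is thus $A(q)/\mu(q)$, and $\mathbb E[2^a\tau\mu(q)]\le2+3h$.

By (A) and symmetry, $\tau\mu(q)$ is exponential with mean 1. Hence

$$\Pr[a\ge u]\le\Pr[\tau\mu(q)\le2^{-u/2}]+\Pr[2^a\tau\mu(q)\ge2^{u/2}]\le3(h+1)2^{-u/2}.$$

The same bound holds for $|S(r)\setminus S(q)|$. If $\delta\ge u$, one of the two is at least $u/2$. ∎

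### 4.3 Correcting the Guess

Since $y\in r$, the set $S(r)$ determines $r$. Naming each wrong attribute of the guess would cost $\log v$ bits. We instead locate almost all of them in a short list.

If $y^i\notin U$, the observer already knows that $i\in S(r)$. The other tested attributes form the set $V=\{i\in S(r):y^i\in U\}$.

**LEMMA 4.4.** $\mathbb E|V|\le\log m$.

PROOF. Condition on $(\tau,T,R)$, so that $y$ is uniform in $U$. The point $y$ has $\log|r|+|V|$ neighbors in $U$. By the edge-isoperimetric inequality [10], the subgraph of the cube induced by $U$ has average degree at most $\log|U|$. The conditional mean of $|V|$ is therefore at most

$$\sum_{r'\in R,\;r'\subseteq U}\frac{|r'|}{|U|}\log\frac{|U|}{|r'|}\le\log m.\qquad∎$$

Fix a positive integer $K$. An observer who knows $y$ and $|S(r)|$ reads $T$ in order and builds a set $I\subseteq S(r)$ as follows.

> **Waiting phase.** Let $I$ consist of those $i$ for which $y^i$ lies in a rule read so far. Move to the next phase as soon as $|S(r)|-|I|\le K$, possibly at the start.
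>
> **Asking phase.** Let $B=\{x:x_i=y_i\text{ for all }i\in I\}$, updated whenever $I$ changes. Skip arrivals outside $B$. For an arrival in $B$ with rule $r'$, go through the attributes of $S(r')\setminus I$ not yet asked about, in increasing order. Ask whether each belongs to $S(r)$, and add it to $I$ if so.

The asking phase is reached exactly when $|V|\le K$. In that case let $J=S(r)\setminus I$ at the end of $T$. Otherwise let $J=\emptyset$. Let $\nu$ be the number of questions.

**LEMMA 4.5.** $\mathbb E\nu\le K\log m$ *and* $\mathbb E|J|\le1-1/m$.

PROOF. Condition on $(R,r,y)$. Consider the start of the asking phase, or a moment in it just after an arrival has been processed. Put $c=|S(r)\setminus I|$.

By (A) and the strong Markov property, the next arrival in $B$ lies in a given rule $r'$ meeting $B$ with probability

$$w(r')=\frac{\mu(r'\cap B)}{\mu(B)}=2^{-|S(r')\setminus I|}.$$

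If $r'=r$, which has probability $2^{-c}$, the transcript ends. Otherwise $c$ decreases by

$$\kappa(r')=|(S(r')\cap S(r))\setminus I|.$$

This is at least 1, since $r'$ meets $B$ and is disjoint from $r$.

The expected number of questions in one step is at most $\sum w(r')\log(1/w(r'))\le\log m$. At most $K$ steps have $c\ge1$. When $c=0$ we have $B=r$, and no more questions are asked. This proves the first bound.

For the second, we claim that

$$\sum_{r'}w(r')2^{\kappa(r')}\ge c+1,\tag{3}$$

where the sum includes $r$, with $\kappa(r)=c$. Slice $B$ by fixing all attributes outside $S(r)$. Each slice is a $c$-dimensional cube containing exactly one point of $r$. A rule $r'$ that meets the slice fills a fraction $2^{-\kappa(r')}$ of it. So the left side of (3) is the average number of rules meeting a slice. The point of $r$ and its $c$ neighbors lie in different rules, because a subcube containing two of the neighbors contains the point. This proves (3).

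We now show by induction on $c$ that the conditional mean of $|J|$ is at most $1-2^{-c}$. This is clear for $c=0$. For $c\ge1$, the mean is at most

$$c2^{-c}+\sum_{r'}w(r')\big(1-2^{\kappa(r')-c}\big)\le c2^{-c}+1-(c+1)2^{-c}=1-2^{-c},$$

where the summand for $r$ is zero. Finally, $2^{-c}\ge\mu(r)$ and $\mathbb E\mu(r)=1/m$. ∎

### 4.4 Counting Exact Rule Sets

PROOF OF THEOREM 4.1. Set

$$z=h+\log v+2,\qquad u_0=\lceil12\log z\rceil,\qquad K=\lceil z^2\log m\rceil.$$

Call the outcome *bad* if $\delta\ge u_0$, $|V|>K$ or $\nu>K^2$. Lemmas 4.3–4.5 and Markov's inequality give $\Pr[\text{bad}]\le8z^{-2}$. Consequently

$$\mathbb E[\delta\mathbf 1_{\rm bad}]\le u_0\Pr[\text{bad}]+\sum_{u>u_0}\Pr[\delta\ge u]=O(z^{-2}\log z).$$

We describe $r$ to an observer who knows $(\tau,T,y,q)$. First say whether the outcome is bad. If it is, send $J^*=S(q)\triangle S(r)$. Otherwise send:

- the difference $|S(r)|-|S(q)|$;
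- the positions, in the sequence of questions, at which $S(q)$ gives the wrong answer;
- the set $J^*=J$.

In the second case the observer can replay the procedure, correcting answers as it goes, and recover $S(r)=I\cup J$. No attribute is asked about twice, so fewer than $u_0$ of the at most $K^2$ answers need correcting. The first two items therefore take $O(u_0\log K)=O(\log z\,(\log z+\lambda))$ bits.

Give each set $E$ of attributes the weight $v^{-|E|}$. These weights sum to $(1+1/v)^v\le e$. Gibbs' inequality and $\log v\le z$ give

$$H(J^*)\le\mathbb E|J^*|\log v+\log e\le(1-1/m)\log v+O(1).$$

By conditional independence, conditioning on $q$ does not change the entropy in (2). Hence, for an absolute constant $c_1$,

$$h\le(1-1/m)\log v+c_1\log z\,(\log z+\lambda).\tag{4}$$

We have $c_1\log^2z\le z/4+O(1)$. Also

$$c_1\lambda\log z=c_1\lambda\log\lambda+c_1\lambda\log(z/\lambda)\le z/4+O(\lambda\log\lambda).$$

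Substituting in (4) gives $z=O(\log v+\lambda\log\lambda)$, which proves the first assertion.

Suppose that $\log v/(\lambda\log\lambda)\to\infty$. Then $z=O(\log v)$, so $\log^2z=o(\log v)$. Moreover $\lambda\log z\le\lambda\log\lambda+\lambda\log O(\log v/\lambda)=o(\log v)$. Thus (4) gives the upper bound in the second assertion.

For the lower bound, fix a binary tree with $m$ leaves and depth $k=\lceil\log m\rceil$. Reserve $\lfloor v/k\rfloor$ separate attributes for each level, and let every internal node test any attribute of its level. The tree can be read back from its rules. Therefore

$$\log N(m,v)\ge(m-1)\log\lfloor v/k\rfloor=(m-1)(\log v-O(\lambda)).\qquad∎$$

### 4.5 Lower Bounds

The term $\lambda\log\lambda$ is necessary because most functions on a small cube have short exact rule sets.

**LEMMA 4.6.** *There are constants $c_0,d_0$ such that, for $d\ge d_0$, at least half of all functions $\{0,1\}^d\to\{0,1\}$ are computed by an exact set of at most $m_d=c_02^d/(\log d\,\log\log d)$ rules.*

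PROOF. Let $f$ be uniformly random and let $d$ be large. Put $\ell=\lfloor\sqrt d\rfloor$ and $W=\log\ell\,\log\log\ell$.

We remove disjoint subcubes from $f^{-1}(1)$ in rounds, each using new attributes. Let $P$ be the set that remains. We maintain two properties:

- Every point lies in $P$ with the same probability $p$.
- The restrictions of $P$ to distinct settings of the unused attributes are independent.

Initially these hold with $p=1/2$. We stop when $p<1/W$.

In a round, let $k$ be the largest integer with $2^k\log(1/p)\le W/4$. Since $1\le\log(1/p)\le\log W$, we have $2^k\le W/4$ and $k\ge\frac12\log\log\ell$. It follows that $2^k\log(1/p)\le\frac k2\log\ell$. Because $2^j/j$ is nondecreasing on the positive integers,

$$p^{-2^j}\le\ell^{j/2}\qquad(1\le j\le k).\tag{5}$$

Take $k$ new groups of $\ell$ attributes. A *block* is a $k$-dimensional subcube with one free attribute in each group. Mark blocks independently with probability

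$$\pi=2^{-k-2}\ell^{-k}p^{1-2^k},$$

which is at most 1 by (5). A block is *active* if it is marked and lies inside $P$. Remove from $P$ every active block that meets no other active block.

The points of two intersecting blocks agree on all previously used attributes, so they belong to $P$ independently. At most $\binom kj(2\ell)^{k-j}$ blocks meet a given block in dimension $j$. Given that a block is active, (5) bounds the expected number of other active blocks meeting it by

$$\sum_{j<k}\binom kj(2\ell)^{k-j}\pi p^{2^k-2^j}=\frac14\sum_{j<k}\binom kj(2\ell)^{-j}p^{1-2^j}\le\frac14(1+\ell^{-1/2})^k\le\frac12.$$

Each point lies in $\ell^k$ blocks. It is therefore removed with probability at least

$$\tfrac12\ell^k\pi p^{2^k}=2^{-k-3}p\ge\frac p{2W}.$$

The round is invariant under translations of the cube, and it acts independently on each setting of the attributes still unused. So both properties persist. There are $O(W\log W)$ rounds, each using at most $\ell\log W$ attributes, so the $d$ attributes suffice.

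A round that lowers $p$ to $p'$ removes on average

$$2^{d-k}(p-p')\le\frac{8\cdot2^d}W(p-p')\log\frac1p$$

blocks. The sum over all rounds is at most $(8\cdot2^d/W)\int_0^1\log(1/u)\,du\le12\cdot2^d/W$.

Make each remaining point a rule, and treat $f^{-1}(0)$ in the same way. The expected number of rules is at most $26\cdot2^d/W$. Markov's inequality completes the proof. ∎

PROOF OF THEOREM 4.2. Both the VC dimension and the message length are at most $\lceil\log|\mathcal H|\rceil$. Also $\log|\mathcal H|\le\min\{2^v,m+\log N(m,v)\}$, so Theorem 4.1 gives the upper bounds. By Theorem 2.2, it remains to bound the VC dimension from below.

We first account for the term $m\log v$. Suppose $m\le2^{v/2}$, and put $k=\lfloor\log m\rfloor-1$. Branch on the first $k$ attributes, then test one further attribute in each branch. This uses at most $m$ rules. By choosing that attribute and the classes, each branch independently shatters $\max\{1,\lfloor\log(v-k)\rfloor\}$ instances. The dimension is thus $\Omega(m\log v)$. If instead $m>2^{v/2}$, then $\log v\le\lambda+1$, and this term is absorbed by the other.

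We now prove the bound $\Omega(\min\{2^v,m\lambda\log\lambda\})$. Enlarge $d_0$ so that $d_0\ge4$ and $m_d\le2^d$ for all $d\ge d_0$. If $v<d_0$ or $m<m_{d_0}$, the required bound is a constant. Otherwise take the largest $d\in[d_0,v]$ with $m_d\le m$.

By Lemma 4.6, $\mathcal H(m,v)$ contains at least half of all functions of the first $d$ attributes. The Sauer–Shelah lemma [19] says that a family of VC dimension $k$ on $2^d$ points has at most $\sum_{i\le k}\binom{2^d}i$ members. Hence the dimension is at least $2^{d-1}$.

If $d=v$, we are done. Otherwise $m<m_{d+1}\le2^{d+1}$. This gives $\log(d+1)\ge\lambda$, and so $2^{d+1}>m\lambda\log\lambda/c_0$. ∎

Finally, mutual exclusion alone does not give these savings.

**PROPOSITION 4.7.** *Suppose that each instance satisfies at most one of the $m$ rules, and that unmatched instances receive class 0. If $m\le2^{v/2}$, every one-message protocol sends $\Omega(mv)$ bits.*

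PROOF. Let $k=\lfloor\log m\rfloor$. For each $a\in\{0,1\}^k$, choose any set $S_a$ of the last $v-k$ attributes. Take the class-1 rule requiring prefix $a$ and value 1 throughout $S_a$. The instance with prefix $a$, a zero at a later position $i$, and ones elsewhere has class 1 exactly when $i\notin S_a$. These $2^k(v-k)\ge mv/4$ instances are shattered, and Theorem 2.2 applies. ∎

## 5. CONCLUSIONS

Requiring exactly one rule to fire forces the rules to resemble one another. This is enough to apply them privately at nearly linear cost, even when no small decision tree exists. On binary attributes it also limits each rule to $O(\log v+\lambda\log\lambda)$ bits of information on average. For two-class classifiers that bound is attained, up to the size of the truth table.

Several questions remain. Our optimal descriptions come from counting, and we do not know how to encode or decode them efficiently. We also do not know whether scripts of length $\Theta(m\log m)$ are ever needed. Finally, Protocol 1 is proved secure only for semi-honest sites, and its practical cost has not been measured.
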